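\documentclass[10pt,english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On the Parametrization of Slow Motions of a Geometrically Exact Euler-Bernoulli Beam by the Bending Moment at the Clamped End}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the motion planning for a planar, uniform, inextensible and undamped cantilever with large deflections, whose only input is the bending moment at the free end. For the linearized beam, the bending moment $y$ at the clamped end is known to give a divergent differential parametrization. We prove that in the nonlinear model it is an exact, though nonlocal, parametrizing output: every sufficiently slowly varying $y$ on the whole time axis with $\sup|y|<3\pi/2$ (three quarters of a circle) belongs to exactly one motion. No bound on the motion or the input is assumed, and the corresponding statement for the linear beam is false. For trajectories of Gevrey order $\gamma>1$ with arbitrary amplitude and long transition time $T$, a suitably truncated formal series is accurate up to $\exp(-cT^{1/\gamma})$, and a correction of the same size gives an exact transition between any two equilibria. Finally, for the usual Gevrey step of height below $3\pi/2$, we determine the exact exponential rate, as $T\to\infty$, of the smallest tracking error that can be achieved from rest.
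\end{abstract}

\section{Introduction}

Flatness-based motion planning expresses the state and the input of a distributed-parameter system by series in the time derivatives of a freely assignable function. For linear Euler-Bernoulli beams, convergent series of this kind are available (e.g. \cite{Rud}), also in the non-uniform case with a tip mass \cite{CBN}. For the cantilever driven by the bending moment at its free end, Kolar, Gehring and Sch\"oberl \cite{KGS} described the set of formal series. They singled out the one whose free function is the bending moment at the clamped end, because load limits can then be imposed on the planned trajectory itself. This series diverges. Still, their simulations with a least term summation, a device from \cite{LMR} (see also \cite{WMZ}), show small errors that decrease as the transition time grows. Three questions remain. In which sense does the moment at the clamped end parametrize the beam? Why does the divergent series work? How small can the error be made by any input at all?

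Load limits matter most for large deflections, so we pose these questions for the geometrically exact beam, i.e. the planar dynamic elastica. The convergent parametrizations of nonlinear equations in \cite{LR} and \cite{LRR} solve a Cauchy problem in the spatial variable and read off the inputs at the far end. This is not possible here, since only one of the three loads at the free end is an input. For the elastica, local well-posedness is proved for closed loops in \cite{BT}, and for a damped cubic approximation of the cantilever in \cite{DW}. The exact tracking results of \cite{LRW} are local, and concern shearable beams, which are hyperbolic, with fully actuated controlled nodes. We are not aware of exact motion planning results for the elastica actuated by an end moment.

Our main result is Theorem \ref{thm:main}. In normalized units, every function $y$ on $\R$ with $\sup|y|<3\pi/2$ and sufficiently small first three derivatives is the moment at the clamped end of exactly one motion on $\R$. Uniqueness holds among all motions in the sense of Definition \ref{def:motion}, however large or fast. It is a nonlinear effect: the linear beam has exponentially growing motions that leave no trace in $y$, whereas for the elastica any such deviation would have to blow up in finite time. Theorem \ref{thm:least} justifies a least term summation, with a truncation index that does not depend on time, for slow Gevrey trajectories of any order $\gamma>1$ and any amplitude. It shows in particular that, given enough time, a single end moment can roll the beam up through any number of turns and leave it exactly at rest. Theorem \ref{thm:sharp} treats the reference trajectory of \cite{KGS}. For long transition times an exponentially small error cannot be avoided when starting from rest, and for amplitudes below $3\pi/2$ we compute the optimal exponent.

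Several of the ideas we use are known in other settings. Noncausal inversion of systems with hyperbolic zero dynamics is due to Devasia, Chen and Paden \cite{DCP}. A quasi-static motion followed by a local correction is the strategy of Coron and Tr\'elat \cite{CT}. Exponential accuracy by optimal truncation is familiar from adiabatic theory (e.g. \cite{Nen}), and integral constraints caused by unstable zeros from linear control (e.g. \cite{Mid}). The key to Theorem \ref{thm:main} is an identity for the difference of two arbitrary motions. It is a nonlinear, relative version of the classical multiplier $(1-z)\partial_z$ (see \cite{Kom}, and \cite{MD} for the conservation laws of rods), and inextensibility turns it into a Riccati inequality.

\paragraph*{Notation}

The plane is identified with $\mathbb{C}$, and $a\cdot b=\operatorname{Re}(\bar ab)$. Subscripts $z$ and $t$ denote partial derivatives. The spaces $L^2$ and $H^k$ refer to $z\in(0,1)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ belong to $L^2$. We write
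\[
Jf(z)=\int_0^zf(\zeta)\dd\zeta\,,\qquad Gf(z)=\int_z^1Jf(\zeta)\dd\zeta\,,
\]
so that $(Gf)''=-f$ and $(Gf)'(0)=Gf(1)=0$. Furthermore, $I_j=[j,j+1]$ and $\rho=\pi^2/2$. The positive constants $c,C$ may change from line to line.

\section{\label{sec:series}A Series Ansatz for the Geometrically Exact Beam}

Let $\theta(z,t)$ be the tangent angle at the arc length $z\in[0,1]$. Then $\tau=e^{i\theta}$ is the unit tangent, $r=J\tau$ the position, and $\kappa=\theta_z$ the curvature, which equals the normalized bending moment. With the contact force $n$, the balance laws and boundary conditions read
\begin{equation}
r_{tt}=n_z\,,\quad\theta_{zz}+i\tau\cdot n=0\,,\qquad\theta(0,t)=0\,,\quad n(1,t)=0\,,\quad\theta_z(1,t)=u(t)\,.\label{eq:model}
\end{equation}
Linearizing at $\theta=0$ and setting $w=J\theta$ gives the system of \cite{KGS}. Since $n=-\partial_t^2G\tau$, the equations of motion reduce to
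\begin{equation}
F(\theta):=Q(\theta)-\theta_{zz}=0\,,\qquad Q(\theta)=i\tau\cdot\partial_t^2G\tau=\cos\theta\,\partial_t^2G\sin\theta-\sin\theta\,\partial_t^2G\cos\theta\,.\label{eq:F}
\end{equation}
The equilibria are the circular arcs $\theta=Kz$ with $u=K\in\R$. As usual, self-contact is ignored. We call $m(t)=\theta_z(0,t)$ the root moment.

Prescribing $m=y$ turns (\ref{eq:F}) into $\theta=yz+J^2Q(\theta)$. We insert a bookkeeping parameter $\eta$ and solve
\begin{equation}
\theta=yz+\eta J^2Q(\theta)\label{eq:fix}
\end{equation}
by a formal power series $\sum_k\eta^k\theta_k[y]$. Thus $\theta_0=yz$, and $\theta_{k+1}$ is the coefficient of $\eta^k$ in $J^2Q(\theta_0+\ldots+\eta^k\theta_k)$. By induction, $\theta_k[y]$ is a polynomial in $\dot y,\ldots,y^{(2k)}$ with coefficients that depend smoothly on $z$ and $y$, and each of its monomials contains $2k$ time derivatives in total. Setting $\eta=1$ gives a formal differential parametrization. The series for the input starts with
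\[
u=y+\int_0^1\!\!\int_0^1(1-\max(z,\zeta))\left(\ddot y\,\zeta\cos(y(\zeta-z))-\dot y^2\zeta^2\sin(y(\zeta-z))\right)\dd\zeta\dd z+\ldots
\]
The part that is linear in $y$, namely $y+\frac18\ddot y+\ldots$, is the divergent parametrization by the root moment discussed in \cite[Section 4.2]{KGS}.

\begin{defn}
A reference of order $\gamma>1$ is a smooth function $y:\R\to\R$ that is constant on $(-\infty,0]$ and on $[1,\infty)$ and satisfies $\sup|y^{(j)}|\leq M(j!)^\gamma/R^j$ for some $M,R>0$ and all $j\geq0$. For a transition time $T\geq1$ we set
\[
y_T(t)=y(t/T)\,,\qquad\theta^N=\sum_{k=0}^N\theta_k[y_T]\,,\qquad u^N=\theta_z^N(1,\cdot)\,.
\]
\end{defn}

The root moment of $\theta^N$ is $y_T$, and $\theta^N$ is in equilibrium for $t\leq0$ and for $t\geq T$.

\begin{lem}
\label{lem:gevrey}For every reference of order $\gamma$ there are $c_0,C>0$ such that, for $1\leq N\leq c_0T^{1/\gamma}$,
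\[
|\partial_z^l\partial_t^j(\theta^N-y_Tz)|\leq CT^{-2}\quad(l\leq4,\ j\leq2)\,,\qquad\sup_t\|F(\theta^N)\|_{C^2[0,1]}\leq C2^{-N}\,.
\]
Moreover, $\theta^N_{zz}$ and $F(\theta^N)$ vanish at $z=1$.
\end{lem}

\begin{proof}
In the slow time $\xi=t/T$ we have (\ref{eq:fix}) with $\eta=T^{-2}$, where $Q$ now differentiates with respect to $\xi$. Equip $C^2[0,1]$ with a submultiplicative norm. By the Leibniz rule, the norms
\[
|\varphi|_b=\sum_{j\geq0}\frac{b^j}{(j!)^\gamma}\sup_\xi\|\partial_\xi^j\varphi\|_{C^2[0,1]}
\]
on complex-valued functions are submultiplicative. Let $a=R/2$, so that $|yz|_a<\infty$. For $a/2\leq b'<b\leq a$ we have $\sup_j(j+2)^{2\gamma}(b'/b)^j\leq C(b-b')^{-2\gamma}$, and hence $|\partial_\xi^2\varphi|_{b'}\leq C(b-b')^{-2\gamma}|\varphi|_b$. The last expression in (\ref{eq:F}) therefore gives
\begin{equation}
|\theta-yz|_b\leq1\quad\Longrightarrow\quad|Q(\theta)|_{b'}\leq C(b-b')^{-2\gamma}\,.\label{eq:Qbound}
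\end{equation}
Iterate (\ref{eq:fix}) $N$ times, starting from $yz$ with $b=a$ and decreasing $b$ by $a/(4N)$ in each step. If $c_1$ is small, all iterates stay within distance $1$ of $yz$ for all complex $\eta$ with $|\eta|\leq\eta_N:=c_1N^{-2\gamma}$. The last iterate is holomorphic in $\eta$ and agrees with the formal series up to order $N$. By Cauchy's estimate,
\begin{equation}
|\theta_k[y]|_{3a/4}\leq\eta_N^{-k}\,,\qquad1\leq k\leq N\,.\label{eq:coeff}
\end{equation}
Hence $S=\sum_{k\leq N}\eta^k\theta_k[y]$ satisfies $|S-yz|_{3a/4}\leq1$ for $|\eta|\leq\eta_N/2$, and $|Q(S)|_{a/2}\leq C$ by (\ref{eq:Qbound}). By construction, $S_{zz}/\eta$ is the Taylor polynomial of degree $N-1$ of $\eta\mapsto Q(S)$. For $|\eta|\leq\eta_N/4$, Cauchy's estimate thus yields
\[
|S_{zz}|_{a/2}\leq C|\eta|\,,\qquad|\eta Q(S)-S_{zz}|_{a/2}\leq C|\eta|2^{-N}\,.
\]
Both functions vanish at $z=1$ because $Q(S)$ does. Finally, $S-yz=J^2S_{zz}$, and the condition $T^{-2}\leq\eta_N/4$ has the form $N\leq c_0T^{1/\gamma}$.
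\end{proof}

\begin{rem}
From now on, $N=\lfloor c_0T^{1/\gamma}\rfloor$. Up to a constant factor, this is the index at which the bound $(k^{2\gamma}/(c_1T^2))^k$ for the $k$-th term, given by (\ref{eq:coeff}), is least. This is what we mean by least term summation. In \cite{KGS} the index is chosen separately for each $t$, and we make no claim about that rule.
\end{rem}

\section{\label{sec:local}Motions near Circular Arcs}

To pass from formal to exact solutions, we need spaces on which $F$ is a smooth map. Let
\[
X=\{(\varphi,\psi)\in H^2\times L^2:\varphi(0)=0\}\,,\qquad Z=\{f\in H^2:f(1)=0\}\,,\qquad L_0=\partial_t^2G-\partial_z^2\,.
\]
For a function $\theta$ we write $x=(\theta,\theta_t)$ for its state and $u=\theta_z(1,\cdot)$ for its input. Note that $x(t)$ determines $u(t)$. For a compact interval $I$, let $Z(I)=L^2(I;Z)$, and let $Y(I)$ consist of all $\theta$ with $x\in C(I;X)$ for which
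\[
\|\theta\|_{Y(I)}=\sup_I\|x\|_X+\|\dot u\|_{L^2(I)}+\|L_0\theta\|_{Z(I)}
\]
is finite. These spaces are invariant under time reversal. Functions on adjacent intervals can be concatenated if their states agree at the junction. We also use the distributions
\[
q=\partial_t^2G\theta=L_0\theta+\theta_{zz}\,,\qquad h=\partial_t^2\big((G\theta)(0,\cdot)\big)\,.
\]

\begin{lem}
\label{lem:linear}Let $I=[0,\delta]$ with $\delta\leq1$. The map $\theta\mapsto(x(0),\dot u,f)$ with $f=L_0\theta$ is an isomorphism from $Y(I)$ onto $X\times L^2(I)\times Z(I)$, and $\|h\|_{L^2(I)}\leq C\|\theta\|_{Y(I)}$. If $x(0)=0$, then
\begin{align}
\sup_I\|x\|_X&\leq C\delta^{1/4}\left(\|\dot u\|_{L^2(I)}+\|f\|_{Z(I)}\right),\label{eq:small1}\\
\|\theta_{zz}\|_{L^2(I;L^2)}+\|h-f(0,\cdot)\|_{L^2(I)}&\leq C\delta^{1/2}\left(\|\dot u\|_{L^2(I)}+\|f\|_{Z(I)}\right).\label{eq:small2}
\end{align}
All bounds are independent of $\delta$.
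\end{lem}

\begin{proof}
Let $A=\partial_z^4$ with clamped-free boundary conditions. Its eigenvalues $\lambda_j^4$ are simple and given by $\cos\lambda_j\cosh\lambda_j=-1$, so that $\lambda_j=(j-\frac12)\pi+o(1)$. Its orthonormal eigenfunctions are
\[
e_j=\cosh\lambda_jz-\cos\lambda_jz-\tfrac{\cosh\lambda_j+\cos\lambda_j}{\sinh\lambda_j+\sin\lambda_j}(\sinh\lambda_jz-\sin\lambda_jz)\,.
\]
Hence the numbers
\[
b_j=\frac{e_j'(1)}{\lambda_j}=\frac{2\sinh\lambda_j\sin\lambda_j}{\sinh\lambda_j+\sin\lambda_j}\,,\qquad g_j=\lambda_j\langle1,e_j\rangle=-\frac{e_j'''(0)}{\lambda_j^3}
\]
are bounded, and $\inf|b_j|>0$. By \cite{Gri},
\[
D(A^{1/4})=\{w\in H^1:w(0)=0\}\,,\quad D(A^{3/4})=\{w\in H^3:w(0)=w'(0)=w''(1)=0\}\,.
\]
Therefore, with $w=J\theta$ and
\[
\nu_j=\lambda_j\langle w_t,e_j\rangle+i\lambda_j^3\langle w-\tfrac12uz^2,e_j\rangle\,,
\]
the map $x\mapsto(u,\nu)$ is an isomorphism from $X$ onto $\R\times\ell^2(\mathbb{C})$. The functions $e_j'$ span a dense subspace of $L^2$. Testing with them shows that $L_0\theta=f$ is equivalent to
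\begin{equation}
\dot\nu_j=i\lambda_j^2\nu_j-ib_j\dot u-g_jf_z(0,\cdot)-\lambda_j\langle f_z-f_z(0,\cdot),e_j\rangle\,.\label{eq:modal}
\end{equation}
From $(G\theta)(0,\cdot)=\langle w,1\rangle$ we get $h-f(0,\cdot)=-\sum_jg_j\operatorname{Im}\nu_j$. The system (\ref{eq:modal}) has two scalar inputs with bounded coefficients, and a last term whose $\ell^2$-norm is at most $C\|f\|_Z$.

Since $|\lambda_j^2-\lambda_l^2|\geq c(j-l)^2$, we have
\begin{equation}
\sup_{\omega\in\R}\sum_j\frac1{\delta^{-1}+|\omega-\lambda_j^2|}\leq C\delta^{1/2}\,.\label{eq:sum}
\end{equation}
Schur's test for the Gram matrix of the exponentials then gives
\[
\Big\|\sum_j\alpha_je^{i\lambda_j^2t}\Big\|_{L^2(I)}\leq C\delta^{1/4}\|\alpha\|_{\ell^2}\,.
\]
By the dual inequality, (\ref{eq:modal}) has a unique solution in $C(I;\ell^2)$ for each initial value, and (\ref{eq:small1}) holds. By the inequality itself, the initial value and the last term of (\ref{eq:modal}) contribute at most $C\|x(0)\|_X$ and $C\delta^{3/4}\|f\|_{Z(I)}$ to the $L^2(I)$-norm of $\sum_jg_j\nu_j$. The transfer functions from the scalar inputs to this sum are bounded by $C\delta^{1/2}$ on the line $\operatorname{Re}s=1/\delta$, by (\ref{eq:sum}). Plancherel's theorem completes the estimates for $h$. The estimate for $\theta_{zz}$ follows from (\ref{eq:small1}).
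\end{proof}

If $\theta$ is smooth in $t$, then $\theta_{tt}=-q_{zz}$, $q_z(0,\cdot)=q(1,\cdot)=0$ and $q(0,\cdot)=h$. Two integrations by parts give $G(\tau\theta_{tt})=\tau q+\beta$ with
\[
\beta=2\int_z^1\tau_zq\dd\zeta-G(\tau_{zz}q)-(1-z)\tau_z(0)h\,.
\]
With $B(\theta)(q,h):=\tau\cdot\beta$ it follows that
\begin{equation}
n=-i(\tau q+\beta)+G(\theta_t^2\tau)\,,\qquad F(\theta)=L_0\theta+B(\theta)(q,h)-i\tau\cdot G(\theta_t^2\tau)\,.\label{eq:semilinear}
\end{equation}
Mollification in time extends (\ref{eq:semilinear}) to all $\theta\in Y(I)$. Because $\tau\cdot\tau_z=0$, $\tau\cdot\tau_{zz}=-\kappa^2$ and $i\tau\cdot\tau=0$, the worst terms cancel in the second derivatives:
\begin{align*}
(\tau\cdot\beta)_{zz}&=\tau_{zz}\cdot\beta+2\tau_z\cdot\left(J(\tau_{zz}q)+\tau_z(0)h\right)-3\kappa^2q\,,\\
(i\tau\cdot G(\theta_t^2\tau))_{zz}&=i\tau_{zz}\cdot G(\theta_t^2\tau)-2i\tau_z\cdot J(\theta_t^2\tau)\,.
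\end{align*}
Thus $B(\theta):L^2\times\R\to Z$ is bounded and depends analytically on $\theta\in H^2$, and the last term of $F$ is an analytic map $X\to Z$. Together with Lemma \ref{lem:linear}, this shows that
\[
F:Y(I)\to Z(I)\qquad\text{and}\qquad n:Y(I)\to L^2(I;L^2)
\]
are smooth, and that their derivatives are bounded on bounded sets.

\begin{defn}
\label{def:motion}A motion on an interval is a function $\theta$ that belongs to $Y(I)$ for each compact subinterval $I$ and satisfies $F(\theta)=0$.
\end{defn}

Every smooth solution of (\ref{eq:model}) is a motion. No condition is imposed as $t\to\pm\infty$.

The derivative of $F$ at the arc $Kz$ is
\[
L_K=\partial_t^2M_K-\partial_z^2\,,\qquad M_K\varphi=e^{iKz}\cdot G(e^{iKz}\varphi)\,.
\]
Let $E(\theta)f=f+B(\theta)(f,f(0))$ for $f\in Z$. If $f=L_0\varphi$ and $h$ is formed from $\varphi$, then (\ref{eq:semilinear}) gives
\begin{equation}
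L_K\varphi=E(Kz)f+B(Kz)\big(\varphi_{zz},h-f(0,\cdot)\big)\,.\label{eq:LK}
\end{equation}

\begin{lem}
\label{lem:flow}The operator $E(\theta)$ is invertible on $Z$ for every $\theta\in H^2$. A motion is uniquely determined by its initial state and its input. For $|K|\leq K_0$, the map $\theta\mapsto(x(0),\dot u,F(\theta))$ is a diffeomorphism from a neighborhood of $Kz$ in $Y(I_0)$ onto a neighborhood of $((Kz,0),0,0)$. The sizes of these neighborhoods and the bounds for the first two derivatives of the inverse depend only on $K_0$.
\end{lem}

\begin{proof}
The map $f\mapsto(f,f(0))$ from $Z$ to $L^2\times\R$ is compact, so it suffices to show that $E(\theta)$ is injective. We have $E(\theta)f=\tau\cdot p$, where $p=\tau f+\beta$ is formed with $(q,h)=(f,f(0))$. Here $p(1)=0$ and $p'=\tau f'-J(\tau'f')$. An integration by parts gives $\langle(\tau\cdot p)',f'\rangle=\|p'\|^2$. Hence $E(\theta)f=0$ implies the Volterra equation $\tau f'=J(\tau'f')$, and so $f=0$.

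Let $\varphi$ be the difference of two motions with the same state at $t=0$ and the same input, and let $f=L_0\varphi$. Subtract the two equations (\ref{eq:semilinear}), invert $E(\theta)$, and use (\ref{eq:small1}) and (\ref{eq:small2}). This gives $\|f\|_{Z([0,\delta])}\leq C\delta^{1/4}\|f\|_{Z([0,\delta])}$. Thus $\varphi=0$ for small times, and uniqueness follows by continuation.

Similarly, for small $\delta=\delta(K_0)$ and given $(x(0),\dot u,L_K\varphi)$, equation (\ref{eq:LK}) can be solved for $f$ on $[0,\delta]$ by a contraction argument. Concatenation shows that $\varphi\mapsto(x(0),\dot u,L_K\varphi)$ is an isomorphism on $Y(I_0)$, uniformly in $K$. The inverse function theorem gives the last assertion.
\end{proof}

\begin{lem}
\label{lem:control}There is a discrete set $\mathcal{E}\subset\R$ with $0\notin\mathcal{E}$ such that the following holds for $K\notin\mathcal{E}$. If a motion $\theta$ is close enough to $Kz$ in $Y(I_0)$, and $x^1$ is close enough to $(Kz,0)$ in $X$, then there is a motion $\tilde\theta$ with
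\[
\tilde x(0)=x(0)\,,\qquad\tilde x(1)=x^1\,,\qquad\|\tilde\theta-\theta\|_{Y(I_0)}\leq C\|x^1-x(1)\|_X\,.
\]
\end{lem}

\begin{proof}
Let $R_K:L^2(0,\delta)\to X$ map $\dot u$ to $x(\delta)$ for the problem $L_K\varphi=0$, $x(0)=0$. By Lemma \ref{lem:flow} and the implicit function theorem, it suffices that $R_K$ is onto for some $\delta\leq1$.

We use Ingham's inequality (see \cite{KL}). If real frequencies $\omega_j$ have gaps of at least $4\pi/\delta$, then $\int_0^\delta|\sum\alpha_je^{i\omega_jt}|^2\dd t\geq c\delta\sum|\alpha_j|^2$ with an absolute constant $c$. If they are distinct and their gaps tend to infinity, the same holds for every $\delta$ with some $c>0$. We apply this to the frequencies $0,\pm\lambda_j^2$. In view of (\ref{eq:modal}), the second statement shows that $R_0$ is onto. The first shows that $R_0^*$ is bounded below by $c\delta^{1/2}$ on a subspace of finite codimension, with $c$ independent of $\delta$.

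For $|K|\leq K_0$ and small $\delta$, (\ref{eq:LK}) and (\ref{eq:small2}) give $\|L_0\varphi\|_{Z([0,\delta])}\leq C\delta^{1/2}\|\dot u\|_{L^2(0,\delta)}$. By (\ref{eq:small1}), the norm of $R_K-R_0$ is then at most $C\delta^{3/4}$. Fix $\delta$ so small that this is less than $c\delta^{1/2}/2$. Then $R_KR_K^*$, $|K|<K_0$, is an analytic family of Fredholm operators that is invertible at $K=0$. By the analytic Fredholm theorem it is invertible outside a discrete set. Since $K_0$ is arbitrary, the lemma follows.
\end{proof}

\section{\label{sec:exact}Derivation of an Exact Parametrization}

We first compare two arbitrary functions $\theta,\tilde\theta\in Y(I)$. Quantities that belong to $\tilde\theta$ carry a tilde. Let
\[
d=r-\tilde r\,,\qquad k=\kappa-\tilde\kappa\,,\qquad P=\int_z^1d_t\dd\zeta\,,
\]
and define
\[
D=\|d_t\|^2+\|k\|^2\,,\qquad W=\int_0^1(1-z)\,k\;i\tau\cdot P\dd z\,.
\]
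Thus $D$ is the squared distance in the energy norm.

\begin{lem}
\label{lem:identity}The function $W$ is absolutely continuous, and with $f=F(\theta)-F(\tilde\theta)$,
\begin{align}
\dot W={}&\tfrac32\|d_t\|^2+\tfrac12\|k\|^2-\tfrac12(m-\tilde m)^2+\int_0^1\big(\tilde\kappa-(1-z)\tilde\kappa_z\big)P\cdot iP_z\dd z\nonumber\\
&+\int_0^1(1-z)k\,(id_z\cdot\tilde n+f)\dd z+\int_0^1\tilde\theta_t\,\big((1-z)P\cdot id_z\big)_z\dd z\,.\label{eq:identity}
\end{align}
Moreover, with a constant $C$ that depends only on $\sup|\tilde\kappa|$,
\begin{align}
\dot W\geq{}&\Big(\tfrac32-\tfrac{|\tilde m|}\pi\Big)\|d_t\|^2+\tfrac12\|k\|^2-\tfrac12(m-\tilde m)^2\nonumber\\
&-C\big(\|\tilde\theta_{zz}\|+\|\tilde\theta_t\|+\|\tilde n\|\big)D-\|k\|\|f\|\label{eq:coercive}
\end{align}
and
\begin{equation}
|W|\leq\tfrac12\|d_t\|\|k\|\,,\qquad|W|\leq C\|d_t\|\|d_z\|\leq2C\|d_t\|\,.\label{eq:Wbound}
\end{equation}
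\end{lem}

\begin{proof}
All terms are continuous on $Y(I)$, so we may assume smoothness in $t$. We have $ik\tau=d_{zz}-i\tilde\kappa d_z$, $d_t=-P_z$ and $P_t=\tilde n-n$, as well as $P(1)=P_z(0)=P_{zz}(0)=0$. Hence
\[
\dot W=\int_0^1(1-z)k\;i\tau\cdot P_t\dd z+\int_0^1(1-z)P\cdot\big(-P_{zzz}+i\tilde\kappa P_{zz}-i\tilde\theta_{tz}d_z\big)\dd z\,.
\]
From $F(\theta)=-i\tau\cdot n-\kappa_z$ and $\tau=\tilde\tau+d_z$ we get $i\tau\cdot P_t=k_z+f+id_z\cdot\tilde n$. Furthermore,
\[
\int_0^1(1-z)kk_z\dd z=\tfrac12\|k\|^2-\tfrac12k(0)^2\,,\qquad-\int_0^1(1-z)P\cdot P_{zzz}\dd z=\tfrac32\|P_z\|^2\,.
\]
Integrating the remaining two terms by parts, with $P\cdot iP_{zz}=(P\cdot iP_z)_z$, gives (\ref{eq:identity}).

The Poincar\'e inequality $\|g'\|\geq\frac\pi2\|g\|$ for $g(1)=0$, applied to $g=e^{\pm i\pi z/2}P$, yields
\[
\Big|\int_0^1P\cdot iP_z\dd z\Big|\leq\tfrac1\pi\|P_z\|^2\,.
\]
Now (\ref{eq:coercive}) follows from $|\tilde\kappa-\tilde m|\leq\|\tilde\theta_{zz}\|$, $|d_z|\leq\|k\|$, $\|d_{zz}\|\leq C\|k\|$ and $|P|\leq(1-z)^{1/2}\|d_t\|$. The last of these inequalities also gives the first bound in (\ref{eq:Wbound}). The second follows from
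\[
W=\int_0^1d_t\cdot\big((1-z)d_z+d\big)\dd z-\int_0^1(1-z)\tilde\kappa\,P\cdot id_z\dd z
\]
and $|d_z|=|\tau-\tilde\tau|\leq2$.
\end{proof}

The bound $|d_z|\leq2$ has no counterpart for the linear beam. It will be responsible for uniqueness. For existence, we invert $L_K$ on the whole time axis with the root moment prescribed and the input left free. Let $Y_*$ be the space of all $\varphi$ with $\varphi_z(0,\cdot)=0$ and
\[
\|\varphi\|_*=\sup_j\|\varphi\|_{Y(I_j)}<\infty\,,
\]
and let $Z_*$ be the space with the norm $\sup_j\|f\|_{Z(I_j)}$.

\begin{lem}
\label{lem:inverse}For every $K_0<3\pi/2$ there are $b,C>0$ such that, for $|K|\leq K_0$, the map $L_K:Y_*\to Z_*$ is bijective and
\begin{equation}
\|\varphi\|_{Y(I_j)}\leq C\sum_le^{-b|j-l|}\|L_K\varphi\|_{Z(I_l)}\,,\qquad\varphi\in Y_*\,.\label{eq:decay}
\end{equation}
For $K=0$, every $b\in(0,\rho)$ is admissible.
\end{lem}

\begin{proof}
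We complexify all real spaces and operators, and consider
\[
L_K(s)=s^2M_K-\partial_z^2:\ \{\varphi\in H^4:\varphi(0)=\varphi'(0)=\varphi''(1)=0\}\to Z\,.
\]
This is a compact perturbation of an isomorphism, so it is invertible whenever it is injective.

Suppose that $L_K(i\omega)\varphi=0$ with real $\omega\neq0$. We may take $\varphi$ real. Apply (\ref{eq:coercive}) to $\tilde\theta=Kz$ and $\theta=Kz+\eta\varphi\cos\omega t$, for which $f=O(\eta^2)$, and integrate over one period. We obtain $\eta^2\|\varphi'\|^2=O(\eta^3)$, so $\varphi=0$. Thus $L_K(s)$ is invertible on the imaginary axis.

Next, let $f=L_0(s)\varphi$ and $\lambda^4=-s^2\neq0$. The functions $p_\pm=\varphi''\pm\lambda^2\varphi$ satisfy
\[
p_\pm''\mp\lambda^2p_\pm=-f''\,,\qquad p_\pm'(0)=-f'(0)\,,\qquad p_+(0)=p_-(0)\,,\qquad p_+(1)=-p_-(1)\,.
\]
For $f=0$, a nonzero solution exists exactly if $\cosh\lambda+\cos\lambda=0$. With $\lambda=(1+i)a$ this reads $\cosh a\cos a=0$, that is,
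\begin{equation}
s=\pm(2j+1)^2\rho\,,\qquad j=0,1,2,\ldots\label{eq:zeros}
\end{equation}
Now let $|\operatorname{Re}s|\leq\rho$ and $|s|$ large, and choose $\lambda$ with $\operatorname{Re}\lambda>0$ and bounded imaginary part. Variation of constants gives $p_-=\alpha_-\cos\lambda z+\varrho_-$ and $p_+=\alpha_+\cosh\lambda z+\varrho_+$ with $|\lambda\varrho_\pm|+|\varrho_\pm'|\leq C\|f\|_Z$. For $\varrho_+$ one uses the kernel $e^{-\lambda|z-\zeta|}/(2\lambda)$ and a multiple of $e^{-\lambda z}$. By the two coupling conditions, $\alpha_+-\alpha_-$ and $\alpha_+\cosh\lambda+\alpha_-\cos\lambda$ are $O(\|f\|_Z/|\lambda|)$. Hence so are $\alpha_+\cosh\lambda$ and $\alpha_-$, and we conclude that
\[
|s|^{1/2}\sup|\varphi''|+|s|^{3/2}\sup|\varphi|+|s||\varphi'(1)|\leq C\|f\|_Z\,.
\]
As in (\ref{eq:LK}), $L_K(s)\varphi=E(Kz)f+B(Kz)(\varphi'',\varphi''(0))$. The last term is $O(|s|^{-1/2}\|f\|_Z)$, so $\|f\|_Z\leq C\|L_K(s)\varphi\|_Z$ for large $|s|$.

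For bounded $s$ we use compactness. Altogether, $L_K(s)$ has a holomorphic inverse on a strip $|\operatorname{Re}s|\leq b$, and there
\[
\|\varphi\|_{H^2}+|s|\big(\|\varphi\|+|\varphi'(1)|\big)+\|L_0(s)\varphi\|_Z\leq C\|L_K(s)\varphi\|_Z\,.
\]
For $K=0$, any $b<\rho$ can be taken, by (\ref{eq:zeros}).

Let $g\in Z_*$ have compact support. By the theorems of Plancherel and Paley-Wiener, the Laplace transform yields a solution of $L_K\varphi=g$ for which $x$, $\dot u$ and $L_0\varphi$ are bounded by $g$ in the $L^2$-norms with the weights $e^{\pm bt}$. Lemma \ref{lem:linear}, applied forward and backward from a suitable point of $I_j$ and combined with mollification, gives
\[
\|\varphi\|_{Y(I_j)}\leq C\big(\|x\|_{L^2(I_j;X)}+\|\dot u\|_{L^2(I_j)}+\|L_0\varphi\|_{Z(I_j)}\big)\,.
\]
Summing the solutions for the restrictions of an arbitrary $g\in Z_*$ to the intervals $I_l$, we obtain a solution in $Y_*$ that satisfies (\ref{eq:decay}). A compactly supported $\varphi\in Y_*$ coincides with the solution constructed from $L_K\varphi$, as its transform shows. Applying (\ref{eq:decay}) to $\chi(t/R)\varphi$ with a cutoff function $\chi$, and letting $R\to\infty$, proves (\ref{eq:decay}) on all of $Y_*$, and with it injectivity.
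\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:main}For every $K_0<3\pi/2$ there are $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\leq\varepsilon_0$, and let $y\in C^3(\R)$ satisfy
\[
|y|\leq K_0\,,\qquad|\dot y|+|\ddot y|+|y^{(3)}|\leq\varepsilon\,.
\]
\begin{enumerate}
\item[(i)] There is exactly one motion $\theta^y$ on $\R$ with the root moment $y$. It satisfies $\|\theta^y-yz\|_*\leq C\varepsilon$.
\item[(ii)] Every motion $\theta$ on $\R$ with $\sup|m-y|\leq\Delta<\infty$ satisfies, for all $t_0\in\R$,
\[
\int_{t_0}^{t_0+1}\big(\|r_t-r_t^y\|^2+\|\kappa-\kappa^y\|^2\big)\dd t\leq C\Delta^2\,.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Existence.} Consider $\Gamma:Y_*\to Z_*$, $\Gamma(\varphi)=F(yz+\varphi)$, and $\mathcal{L}=\Gamma'(0)$. On $I_j$, the function $yz$ is within $C\varepsilon$ of the arc $y(j)z$. Hence $\|\Gamma(0)\|_{Z_*}\leq C\varepsilon$, and $\mathcal{L}-L_K:Y(I_j)\to Z(I_j)$ has norm at most $C(\varepsilon+|K-y(j)|)$.

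Choose $\chi\in C_c^\infty(\R)$ such that the functions $\chi_l(t)=\chi(\sqrt\varepsilon\,t-l)$ satisfy $\sum_l\chi_l^2=1$, and set
\[
K_l=y(l/\sqrt\varepsilon)\,,\qquad\Pi=\sum_l\chi_lL_{K_l}^{-1}\chi_l\,.
\]
The supports have bounded overlap, so $\Pi:Z_*\to Y_*$ is bounded uniformly. On the intervals $I_j$ that meet the support of $\chi_l$, we have $\mathcal{L}-L_{K_l}=O(\sqrt\varepsilon)$. The commutator $[L_K,\chi_l]\varphi=M_K(2\dot\chi_l\varphi_t+\ddot\chi_l\varphi)$ is also $O(\sqrt\varepsilon)$, since $M_K$ maps $L^2$ to $Z$. Thus $\mathcal{L}\Pi$ and $\Pi\mathcal{L}$ differ from the identity by $O(\sqrt\varepsilon)$, and $\mathcal{L}$ has a uniformly bounded inverse for small $\varepsilon_0$.

Since $\Gamma'(\varphi)-\mathcal{L}=O(\|\varphi\|_*)$, the map $\varphi\mapsto\varphi-\mathcal{L}^{-1}\Gamma(\varphi)$ is a contraction on a ball whose radius does not depend on $\varepsilon$. On this ball,
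\begin{equation}
\|\varphi_1-\varphi_2\|_*\leq C\|\Gamma(\varphi_1)-\Gamma(\varphi_2)\|_{Z_*}\,,\label{eq:stab}
\end{equation}
and $\Gamma$ has a zero $\varphi$ with $\|\varphi\|_*\leq C\varepsilon$. We set $\theta^y=yz+\varphi$.

\emph{The contact force is small.} The force vanishes on arcs, so $\|n^y\|_{L^2(I_j;L^2)}\leq C\varepsilon$. Let $y_a$ and $\varphi_a$ be the translates by a time $a$. From $F(y_az+\varphi_a)=0$ and $\|(y_a-y)z\|_{Y(I_j)}\leq C|a|\varepsilon$ we get $\|\Gamma(\varphi_a)\|_{Z_*}\leq C|a|\varepsilon$. By (\ref{eq:stab}), $\|\varphi_a-\varphi\|_*\leq C|a|\varepsilon$. Therefore the difference quotients of $n^y$ are bounded by $C\varepsilon$ in $L^2(I_j;L^2)$, and $\|n^y\|_{H^1(I_j;L^2)}\leq C\varepsilon$. In particular,
\[
\sup_t\big(\|\theta_{zz}^y\|+\|\theta_t^y\|+\|n^y\|\big)\leq C\varepsilon\,.
\]

\emph{Uniqueness and (ii).} Apply Lemma \ref{lem:identity} to $\tilde\theta=\theta^y$ and a motion $\theta$ as in (ii). For small $\varepsilon_0$ we obtain
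\[
\dot W\geq cD-\tfrac12\Delta^2\,,\qquad|W|\leq D\,,\qquad W^2\leq CD\,,
\]
with constants that do not depend on $\theta$. Whenever $|W|>\Delta^2/c$, it follows that
\[
\dot W\geq\tfrac c2D\geq\tfrac c{2C}W^2\,.
\]
If $W(t_0)>\Delta^2/c$, this inequality persists for $t>t_0$ and forces $W$ to blow up in finite time. If $W(t_0)<-\Delta^2/c$, the same happens backward in time. As $W$ is continuous on $\R$, we conclude that
\begin{equation}
\sup_t|W|\leq\Delta^2/c\,.\label{eq:Wsup}
\end{equation}
Integrating $cD\leq\dot W+\frac12\Delta^2$ proves (ii). The case $\Delta=0$ is the uniqueness in (i).
\end{proof}

The motion $\theta^y$ is the object that the formal series approximates.

\begin{cor}
Let $y$ be a reference of order $\gamma$ with $\sup|y|<3\pi/2$. Then, for large $T$,
\[
\|\theta^{y_T}-\theta^N\|_*\leq Ce^{-cT^{1/\gamma}}\,.
\]
\end{cor}

\begin{proof}
Theorem \ref{thm:main} applies with $\varepsilon=C/T$. By Lemma \ref{lem:gevrey}, $\theta^N-y_Tz$ lies in the ball on which (\ref{eq:stab}) holds, and its image under $\Gamma$ is $O(2^{-N})$.
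\end{proof}

\begin{rem}
For the linear beam, the uniqueness in (i) and the estimate (ii) are false. Each of the numbers (\ref{eq:zeros}) gives a solution $\varphi(z)e^{st}$ on $\R$ with zero root moment. For the elastica, (ii) shows that the root moment controls the bending moment along the whole beam in the mean square, whatever the input. We do not know whether the bound $3\pi/2$ is optimal.
\end{rem}

\section{Two Results on Transitions from Rest}

The motion $\theta^{y_T}$ need not be at rest before $t=0$ or after $t=T$. We now require rest, and show that this costs an exponentially small error in the root moment.

\subsection{Least Term Summation for Arbitrary Deflections}

Here there is no bound on the amplitude. Let $X_0=\{(\varphi,\psi)\in X:\varphi'(1)=0\}$, and let $U_K:X_0\to X_0$ be the time-one map of $L_K\varphi=0$ with $u=0$.

\begin{lem}
\label{lem:norms}For $|K|\leq K_0$ there are norms $|\cdot|_K$ on $X_0$, uniformly equivalent to that of $X$, such that $|U_Kx|_K\leq|x|_K$ and $|x|_{K'}\leq(1+C|K-K'|)|x|_K$.
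\end{lem}

\begin{proof}
Let $V=\{\varphi\in H^1:\varphi(0)=0\}$ with the norm $\|\varphi'\|$, and let $H$ be the completion of $L^2$ in the norm $\|J\psi\|$. With $\tau=e^{iKz}$,
\[
\langle M_K\psi,\psi\rangle^{1/2}=\|J(\tau\psi)\|=\|\tau J\psi-J(\tau'J\psi)\|\,.
\]
The Volterra operator $w\mapsto\tau w-J(\tau'w)$ is invertible and smooth in $K$. So these are equivalent Hilbert norms on $H$, and two of them differ at most by a factor $1+C|K-K'|$.

Let $A_K$ be the self-adjoint operator in $H$, with the norm belonging to $K$, that is defined by the form $\|\varphi'\|^2$ on $V$. Its domain $V_1$ consists of all $\varphi\in V$ for which $\psi\mapsto\langle\varphi',\psi'\rangle$ is continuous on $H$, and does not depend on $K$. The norm of $A_K\varphi$ is the dual norm of this functional, so it also varies at most by the above factor. The equation $L_K\varphi=0$ with $u=0$ reads $\varphi_{tt}+A_K\varphi=0$. Its group is isometric on $V\times H$ and on $V_1\times V$.

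Let $|\cdot|_K$ be the norm obtained by complex interpolation with exponent $\frac12$ between these two spaces. Both inequalities are inherited. As a set, the interpolation space does not depend on $K$. For $K=0$, the map $J$ identifies it with $D(A^{3/4})\times D(A^{1/4})$, so it is $X_0$.
\end{proof}

\begin{thm}
\label{thm:least}Let $y$ be a reference of order $\gamma>1$ and of arbitrary amplitude. There are $c,C,T_0>0$ such that the following holds for $T\geq T_0$.
\begin{enumerate}
\item[(i)] The motion that starts in the equilibrium $y(0)z$ and is driven by $u^N$ exists on $[0,T]$, and there
\begin{equation}
\|x(t)-x^N(t)\|_X+|m(t)-y_T(t)|\leq Ce^{-cT^{1/\gamma}}\,,\label{eq:least}
\end{equation}
where $x^N$ is the state of $\theta^N$.
\item[(ii)] If $y$ is not constant, $u^N$ can be changed on one interval of length $1$, by at most $Ce^{-cT^{1/\gamma}}$ in the $H^1$-norm, so that (\ref{eq:least}) remains true and $x(T)=(y(1)z,0)$ holds exactly.
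\end{enumerate}
In particular, any two equilibria of (\ref{eq:model}) are connected by a motion in every sufficiently long time.
\end{thm}

\begin{proof}
Let $K_j=y_T(j)$. By Lemma \ref{lem:gevrey}, $\|\theta^N-K_jz\|_{Y(I_j)}\leq C/T$ and $\|F(\theta^N)\|_{Z(I_j)}\leq C2^{-N}$. We construct the motion on $I_0,I_1,\ldots$ in turn. Since it has the same input as $\theta^N$, the deviations $v_j=x(j)-x^N(j)$ lie in $X_0$. As long as $\|v_j\|_X\leq1/T$, Lemma \ref{lem:flow} continues the motion over $I_j$ and gives
\[
\|\theta-\theta^N\|_{Y(I_j)}\leq C\big(\|v_j\|_X+2^{-N}\big)\,,\qquad\|v_{j+1}-U_{K_j}v_j\|_X\leq C\big(T^{-1}\|v_j\|_X+2^{-N}\big)\,.
\]
By Lemma \ref{lem:norms},
\[
|v_{j+1}|_{K_{j+1}}\leq(1+C/T)|v_j|_{K_j}+C2^{-N}\,.
\]
As $v_0=0$, we get $\|v_j\|_X\leq CT2^{-N}$ for $j\leq T+1$. For large $T$ this is less than $1/T$, which closes the induction and proves (i).

If $y$ is not constant, there is a $\xi\in(0,1)$ with $K=y(\xi)\notin\mathcal{E}$. Let $j=\lfloor\xi T\rfloor$. By time reversal, (i) also provides a motion with the input $u^N$ that ends in the equilibrium $y(1)z$ at time $T$ and satisfies (\ref{eq:least}). At time $j+1$, the states of the two motions differ by at most $Ce^{-cT^{1/\gamma}}$. On $I_j$, the first motion is within $C/T$ of $Kz$. By Lemma \ref{lem:control} it can be modified on $I_j$ so that it reaches the state of the second. Concatenation proves (ii).
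\end{proof}

\subsection{The Smallest Possible Error in the Root Moment}

The reference used in \cite{KGS} is the Gevrey step $\Phi_\sigma$ of order $\gamma=1+1/\sigma$. It equals $0$ for $\xi\leq0$ and $1$ for $\xi\geq1$, and on $(0,1)$ its derivative is a multiple of $\exp(-(\xi(1-\xi))^{-\sigma})$. For $y=K\Phi_\sigma$ let
\[
\Delta(T)=\inf\Big\{\sup_t|m(t)-y_T(t)|:\ \theta\text{ is a motion on }\R\text{ with }\theta=0\text{ for }t\leq0\Big\}\,.
\]
Inputs of any size are admitted, and so are all transitions from the straight beam to an equilibrium. We abbreviate $[g]_b=\int_0^\infty e^{-bt}g(t)\dd t$. For bounded motions of the linear beam, the zero at $s=\rho$ forces $[m]_\rho=0$. The next lemma is a nonlinear substitute that needs no smallness assumption.

\begin{lem}
\label{lem:constraint}There is an absolute constant $C$ such that every motion on $\R$ that vanishes for $t\leq0$ and has a bounded root moment satisfies
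\[
\big|[m]_\rho\big|\leq C\big([m^2]_\rho+[m^2]_{\rho/2}^2\big)\,.
\]
\end{lem}

\begin{proof}
We use Lemma \ref{lem:identity} with $\tilde\theta=0$, so that $d=r-z$ and $k=\kappa$. By Theorem \ref{thm:main} for $y=0$ and by (\ref{eq:Wsup}), $W$ and the integrals of $D$ over unit intervals are bounded. Hence all weighted integrals below converge, and (\ref{eq:identity}) gives
\begin{equation}
\big[\tfrac32\|d_t\|^2+\tfrac12\|k\|^2\big]_b=\tfrac12[m^2]_b+b[W]_b\,,\qquad b>0\,.\label{eq:weighted}
\end{equation}
Since $\rho/2<2\sqrt3$, the first bound in (\ref{eq:Wbound}) allows us to absorb the last term for $b=\rho/2$. For $b=\rho$ we use the second bound, together with $\|d_z\|\leq\eta\|d_{zz}\|+C_\eta\|d\|$ and $\|d_{zz}\|=\|k\|$. This yields
\begin{equation}
[D]_{\rho/2}\leq C[m^2]_{\rho/2}\,,\qquad[D]_\rho\leq C[m^2]_\rho+C\big[\|d\|^2\big]_\rho\,.\label{eq:two}
\end{equation}

Since $P=\partial_tG\tau$ and $\tau_t=-P_{zz}$, the equation $\theta_{zz}=i\tau\cdot P_t$ can be written as
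\[
\theta_{zz}-\partial_t^2G\theta=\partial_t^2G(\sin\theta-\theta)+\partial_t\big(i(\tau-1)\cdot P\big)+\partial_z\big(iP_z\cdot P\big)\,.
\]
The three functions that are differentiated on the right have $L^2$-norms of at most $CD$, and the last one vanishes at $z=0$. Applying $J^2$ and the Laplace transform, we find
\begin{equation}
(1-s^2J^2G)\hat\theta(s)=\hat m(s)z+\varrho(s)\,,\qquad\|\varrho(s)\|\leq C(1+|s|^2)[D]_{\operatorname{Re}s}\,.\label{eq:laplace}
\end{equation}
The operator on the left is invertible on $L^2$, except at the points (\ref{eq:zeros}).

We now evaluate $[\|d\|^2]_\rho$ by Plancherel's theorem on the line $s=\rho/2+i\omega$. The range $|\omega|\geq\Omega$ contributes at most $\Omega^{-2}[\|d_t\|^2]_\rho$. For a fixed large $\Omega$ this is absorbed in (\ref{eq:two}). For $|\omega|\leq\Omega$, (\ref{eq:laplace}) and $\|d-iJ\theta\|\leq D$ give $\|\hat d(s)\|\leq C(|\hat m(s)|+[D]_{\rho/2})$. Consequently,
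\begin{equation}
[D]_\rho\leq C\big([m^2]_\rho+[m^2]_{\rho/2}^2\big)\,.\label{eq:Drho}
\end{equation}

Finally, let $\psi=\cosh a\sin a-\sinh a\cos a$ with $a=\frac\pi2(1-z)$. Then $\psi(1)=\psi'(1)=0$ and $\psi''=\rho^2G\psi$. Hence $\psi''$ is orthogonal to the range of $1-\rho^2J^2G$, whereas $\langle\psi'',z\rangle=\psi(0)=\cosh\frac\pi2$. Testing (\ref{eq:laplace}) at $s=\rho$ with $\psi''$ gives $|[m]_\rho|\leq C[D]_\rho$, and (\ref{eq:Drho}) completes the proof.
\end{proof}

\begin{thm}
\label{thm:sharp}Let $\sigma>0$ and $0<|K|<3\pi/2$. Then
\[
\lim_{T\to\infty}\frac{\log\Delta(T)}{T^{\sigma/(1+\sigma)}}=-(1+\sigma)\Big(\frac{\pi^2}{2\sigma}\Big)^{\sigma/(1+\sigma)}\,.
\]
For every $K\neq0$, the lower limit is at least the right-hand side.
\end{thm}

\begin{proof}
Let $a(b)=\min_{t>0}(t^{-\sigma}+bt)=(1+\sigma)(b/\sigma)^{\sigma/(1+\sigma)}$, so that the claimed limit is $-a(\rho)$. We have $\log\Phi_\sigma(\xi)\sim-\xi^{-\sigma}$ as $\xi\to0^+$. After rescaling time by $T^{1/\gamma}$, Laplace's method gives
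\begin{equation}
\log\big[|y_T|^p\big]_b=-\big(p^{1/(1+\sigma)}a(b)+o(1)\big)T^{1/\gamma}\,.\label{eq:asym}
\end{equation}

\emph{Lower bound.} The rates of $[y_T^2]_\rho$ and $[y_T^2]_{\rho/2}^2$ are $2^{1/(1+\sigma)}a(\rho)$ and $2^{2/(1+\sigma)}a(\rho)$. Both quantities are therefore negligible compared with $|[y_T]_\rho|$, whose rate is $a(\rho)$. If an admissible motion has an error $\Delta\leq1$, Lemma \ref{lem:constraint} gives
\[
\big|[y_T]_\rho\big|\leq C\big(\Delta+[y_T^2]_\rho+[y_T^2]_{\rho/2}^2\big)\,.
\]
Thus $\Delta(T)\geq c|[y_T]_\rho|$ for large $T$, for every $K\neq0$.

\emph{Upper bound.} Let $\theta=y_Tz+\varphi$ be the motion of Theorem \ref{thm:main}, so that $\|\varphi\|_*\leq C/T$. Set $\alpha_l=\|\varphi\|_{Y(I_l)}$ and $\beta_l=\|y_T\|_{H^2(I_l)}$, and fix $0<b<b'<\rho$. Given $\eta>0$, there is a $\xi_0>0$ such that $\|\theta\|_{Y(I_l)}\leq\eta$ for all $l\leq\xi_0T$ and all large $T$. For these $l$, the equation $F(\theta)=0$ implies $\|L_0\theta\|_{Z(I_l)}\leq C\|\theta\|_{Y(I_l)}^2$, and hence
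\[
\|L_0\varphi\|_{Z(I_l)}\leq C(\eta\alpha_l+\beta_l)\,.
\]
For the other $l$, this norm is bounded. Apply (\ref{eq:decay}) for $L_0$ with the exponent $b'$, multiply by $e^{-b|j|}$, and sum over $j$. For small $\eta$, the terms $\eta\alpha_l$ are absorbed, and we obtain
\[
\alpha_0+\beta_0\leq C\sum_{l\geq0}e^{-bl}\beta_l+Ce^{-b\xi_0T}\leq\exp\big(-(a(b)+o(1))T^{1/\gamma}\big)\,.
\]
The last step follows as in (\ref{eq:asym}), because the first two derivatives of $\Phi_\sigma$ are also bounded by $\exp(-(1+o(1))\xi^{-\sigma})$.

Since $0\notin\mathcal{E}$, Lemma \ref{lem:control} provides a motion on $I_0$ that leads from rest to the state of $\theta$ at $t=1$ and has norm at most $C(\alpha_0+\beta_0)$. Continue it by $0$ for $t\leq0$ and by $\theta$ for $t\geq1$. The error in the root moment is at most $C(\alpha_0+\beta_0)$ on $I_0$ and vanishes elsewhere. Letting $b\to\rho$ completes the proof.
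\end{proof}

For the Gevrey step and long transition times, no summation method and no other design of the input can therefore remove the error when the beam starts from rest. The least term summation of Theorem \ref{thm:least} already attains the best possible power $T^{1/\gamma}$ in the exponent, and only the constant $c$ can be improved.

\end{document}
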